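\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Constant-Factor Approximation for Splittable and Unsplittable Coflows in Multi-Core OCS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center can add bandwidth by running several optical circuit switching (OCS) cores side by side. Wang, Shen, Tian, and Wang formulated the problem of minimizing total weighted coflow completion time (CCT) on $K$ such cores under not-all-stop reconfiguration. In their formulation a flow may be divided among the cores, and each piece runs without preemption and pays its own reconfiguration delay. Their approximation ratio depends on the number of coflows and on the weights, and the best later ratio is $32K$. A constant ratio, $64$, was known only when neither the algorithm nor the optimum may split flows.

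This paper gives a deterministic polynomial-time $26$-approximation for the original problem, with any number of cores, arbitrary core rates, and all coflows available at time zero. When splitting is forbidden, the ratio is $21.9$. With release times the two ratios are $30.1$ and $24.3$, and both are also achieved in expectation by a randomized online algorithm that learns each coflow at its release. For cores of equal rate, we obtain $12.2$ offline in both variants, with release times.
\end{abstract}

\section{Introduction}
A stage of a data-parallel job usually cannot begin until a whole group of transfers has arrived. Such a group is called a coflow~\cite{coflow}. Its coflow completion time (CCT) is determined by the transfer that ends last.

Large data centers carry part of this traffic on parallel optical circuit switching (OCS) cores~\cite{jupiter}. On each core a port serves one circuit at a time, and a new circuit is idle for a delay $\delta$ before it carries data. Dividing a flow among several cores shortens its transmission but multiplies these delays. A scheduler must therefore decide how to divide each flow, where to send the pieces, and when to run them.

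Wang, Shen, Tian, and Wang~\cite{source} posed this problem for $M$ coflows on $K$ heterogeneous cores. Their main theorem gives the ratio $2M\frac{w_{\max}}{w_{\min}}\max\{K,\tau_{\max}\}$ for total weighted CCT, where $w_{\max}/w_{\min}$ is the spread of the weights and $\tau_{\max}$ is the largest number of flows of one coflow at one port. Wang, Shen, Tian, and Tao~\cite{ok} improved this to $32K$. Both algorithms keep flows whole, and no such algorithm can have a ratio below $K$ (Section~\ref{sec:hard}). Chen~\cite{chen26} obtained the constant $64$ for the \emph{unsplittable} variant, in which the optimum must keep flows whole too. That result gives no constant for the original, \emph{splittable} problem.

We give what is, to our knowledge, the first constant ratio for the splittable problem. We also reduce the constant for the unsplittable one. Table~\ref{tab} lists the results.

\begin{table}[h]
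\centering
\caption{Ratios for total weighted CCT (not-all-stop, no circuit reuse)}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Variant & Release times & Previous & This paper\\
\midrule
Splittable & zero & $32K$~\cite{ok} & $26$\\
Splittable & arbitrary & $32K+2$~\cite{ok} & $30.1$\\
Unsplittable & zero & $64$~\cite{chen26} & $21.9$\\
Unsplittable & arbitrary & $64$~\cite{chen26} & $24.3$\\
Either, equal rates & arbitrary & as above & $12.2$\\
\bottomrule
\end{tabular}
\end{table}

The main theorem rests on two steps. The first cuts flows into units of bounded duration and rounds the \emph{number} of units on each core. Every flow starts with surplus units, which lets iterative relaxation proceed even though units on different cores carry very different amounts of data. The second builds the circuit schedule \emph{backward} in time. Work that does not fit into its own window then spills into earlier windows, where it still meets its deadline, so the windows can be shorter than the usual greedy bound requires.

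Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:main} contains the lower bound, the algorithm, and the analysis. Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Single-Core Networks}
For one electrical packet switching (EPS) core with unit transfers, Rohwedder and Schnaars~\cite{rs} obtain the ratio $3.415$ by iterated rounding. Cherniavskii \textit{et al.}~\cite{cher} improve it to $2.77$. For one not-all-stop OCS core, Sunflow~\cite{sunflow} treats a single coflow and GOS~\cite{gos} treats average CCT. None of these problems involves a choice of core.

\subsection{Multi-Core EPS Networks}
Weaver~\cite{weaver} has ratio $O(K)$ for one coflow on heterogeneous EPS cores. For many coflows with unsplittable flows, Chen obtains $O(\log K/\log\log K)$~\cite{chen23} and later $32$~\cite{chen26}. These models allow preemption and have no reconfiguration delay.

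\subsection{Multi-Core OCS Networks}
The closest works are~\cite{source,ok,chen26}. The first two assign flows greedily. The third rounds a linear program (LP) and has ratio $16\min\{\tau,4\}$ on not-all-stop cores, where $\tau$ is the largest number of flows at a port and $\tau=1$ is trivial. Its rounding drops a port constraint once the fractional deficiency of that constraint is at most two, in the tradition of Beck and Fiala~\cite{bf}. We use the same rule. For unsplittable flows our assignment step is Chen's, and the improvement comes from batching and scheduling.

\subsection{Machine Scheduling}
Several other tools are borrowed. The charge for setups in~\eqref{eq:c} is due to Correa \textit{et al.}~\cite{correa}, who study the makespan of splittable jobs whose pieces each need one machine. Interval-indexed LPs and randomly shifted geometric batches come from~\cite{hall,chak}. Random thresholds for group completion appear in~\cite{qs,im}, and Lindermayr \textit{et al.}~\cite{llm} give a general batching framework for groups. Our online algorithm follows the approach of minimizing unfinished weight~\cite{garg,khuller}.

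\section{System Model and Problem Formulation}
\label{sec:model}
We use the model of~\cite{source}, with release times as in~\cite{ok}. All input numbers are rational.

\subsection{Network Architecture and Traffic}
There are $K$ cores, each with the same $N$ ingress and $N$ egress ports. Let $\mathcal P$ be the set of these $2N$ ports. Core $k$ has rate $r^k>0$.

Coflow $C_m$, for $1\le m\le M$, has a weight $w_m>0$, a release time $a_m\ge0$, and a nonempty set $\mathcal F_m$ of flows. A flow $f$ sends $d_f>0$ units of data from an ingress port to an egress port. We write $f\ni v$ if $v$ is one of these two ports, and we put $p_f^k=d_f/r^k$.

\subsection{Reconfiguration Mechanism}
A flow has at most one \emph{subflow} on each core. A subflow carrying a fraction $y>0$ of $f$ on core $k$ occupies both ports of $f$ on that core for one uninterrupted interval of length $\delta+yp_f^k$, where $\delta>0$. Other ports are unaffected, and circuits are not reused. Subflows that share a port and a core may not overlap. The \emph{load} of a set of subflows at $(v,k)$ is the total duration of those that use port $v$ on core $k$.

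\subsection{Problem Definition}
A schedule divides every flow into subflows and starts those of $C_m$ no earlier than $a_m$. The CCT $T_m$ is the time at which the last of them ends. We minimize $\sum_m w_mT_m$, and write $\OPT=\sum_m w_mT_m^*$ for the optimum. This is the splittable problem. In the unsplittable problem every flow has exactly one subflow, and $\OPT$ refers to such schedules. In both, $T_m^*>\delta$.

\subsection{Hardness Analysis}
\label{sec:hard}
Both problems are NP-hard even for $K=M=1$~\cite{sunflow,source}. Moreover, splitting is necessary for a constant ratio in the splittable problem. One flow of size $d$ on $K$ unit-rate cores takes time $\delta+d/K$ when divided equally and $\delta+d$ when kept whole. The quotient tends to $K$ as $d$ grows.

\section{Multi-Core Coflow Scheduling}
\label{sec:main}
We treat both variants together. Throughout, $\epsilon=10^{-4}$.

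\subsection{Derivation of the Lower Bound}
For $t>\delta$ define
\begin{equation}
c_f^k(t)=p_f^k+\delta\max\Big\{1,\frac{p_f^k}{t-\delta}\Big\},
\label{eq:c}
\end{equation}
which is nonincreasing in $t$. A subflow with fraction $y$ that ends by time $t$ has $y\le1$ and $yp_f^k\le t-\delta$. Hence
\begin{equation}
c_f^k(t)\,y\le \delta+yp_f^k .
\label{eq:valid}
\end{equation}
In the splittable problem every core is \emph{admissible} for $f$ at $t$. In the unsplittable problem core $k$ is admissible only if $\delta+p_f^k\le t$, and then $c_f^k(t)=\delta+p_f^k$.

Running the flows one by one on core~1 finishes by $T_0=\max_m a_m+\sum_f(\delta+p_f^1)$. Thus $T_m^*\le T_0\sum_{m'}w_{m'}/w_{\min}$. Let $t_h=\delta(1+\epsilon)^h$ for $1\le h\le H$, where $t_H$ is the first point that reaches this bound. Then $H$ is polynomial in the input length. Consider the following LP in variables $y,z\ge0$:
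\begin{align}
\min\ &\sum_{m,h}w_mt_hz_{m,h}\label{eq:lp}\\
\text{s.t. }&\sum_h z_{m,h}=1&&\forall m,\notag\\
&\sum_k y_{f,h}^k=z_{m,h}&&\forall m,h,\ f\in\mathcal F_m,\notag\\
&\sum_{i\le h}\sum_{f\ni v}c_f^k(t_i)\,y_{f,i}^k\le t_h&&\forall v,k,h.\label{eq:cap}
\end{align}
For $f\in\mathcal F_m$ we fix $y_{f,h}^k=0$ if $t_h<a_m$ or if $k$ is not admissible for $f$ at $t_h$.

\begin{lemma}[LP Lower Bound]
\label{lem:lp}
The optimal value of~\eqref{eq:lp} is at most $(1+\epsilon)\OPT$.
\end{lemma}
\begin{IEEEproof}
Take an optimal schedule. For each $m$, let $h$ be least with $t_h\ge T_m^*$, so that $t_h\le(1+\epsilon)T_m^*$. Set $z_{m,h}=1$, and let $y_{f,h}^k$ be the fraction of $f\in\mathcal F_m$ sent on core $k$. Set all other variables to zero. By~\eqref{eq:valid}, the left side of~\eqref{eq:cap} is at most the time for which $(v,k)$ is busy in $[0,t_h]$.
\end{IEEEproof}

\subsection{Approximation Algorithm}
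Algorithm~\ref{alg} handles zero release times. It solves the LP and then runs three phases.

\subsubsection{Coflow Batching}
Fix a rational $q>1$. This phase has two parameters, $\alpha\in(0,1]$ and $b_1\in[\delta,q\delta)$. Put $\sigma=1/\alpha$, $b_0=0$, and $b_\ell=b_1q^{\ell-1}$ for $\ell\ge1$. Let $\ell(T)$ be the least $\ell\ge1$ with $b_\ell\ge T$.

Write $Z_{m,h}=\sum_{i\le h}z_{m,i}$, and let $h_m$ be least with $Z_{m,h_m}\ge\alpha$. Define
\[
\bar T_m=t_{h_m},\qquad
\bar y_f^k=\frac1{Z_{m,h_m}}\sum_{h\le h_m}y_{f,h}^k\quad(f\in\mathcal F_m).
\]
Then $\sum_k\bar y_f^k=1$. Batch $\mathcal B_\ell$ consists of the flows of all coflows with $\ell(\bar T_m)=\ell$. Its fractional load is
\[
Y_\ell^k(v)=\sum_{f\in\mathcal B_\ell,\ f\ni v}c_f^k(b_\ell)\,\bar y_f^k .
\]
We call $(\alpha,b_1)$ a \emph{candidate} if $\alpha$ equals some $Z_{m,h}$ and $b_1$ is either $\delta$ or of the form $t_hq^{-i}$ with $i$ an integer. There are polynomially many candidates.

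\subsubsection{Cross-Core Flow Assignment}
Each nonempty batch $\mathcal B_\ell$ is rounded separately. Write $b=b_\ell$, and note that $b>\delta$. Only pairs $(f,k)$ with $\bar y_f^k>0$ are used.

A \emph{unit} of $f$ on core $k$ can carry a fraction $u_f^k$ of the flow. It has duration $\pi_f^k=\delta+u_f^kp_f^k$ and a \emph{credit} $g_f^k$. In the unsplittable problem, set $u_f^k=g_f^k=1$ and $\lambda=1$. In the splittable problem, set $\mu=1+\delta/b$, $\lambda=1+\mu$, and
\[
u_f^k=\min\Big\{1,\frac{b-\delta}{2p_f^k}\Big\},\qquad g_f^k=\min\{1,\mu u_f^k\}.
\]
The variable $x_f^k$ counts units. It starts at $\lambda\bar y_f^k/g_f^k$, so initially
\begin{equation}
\sum_k g_f^kx_f^k=\lambda .
\label{eq:credit}
\end{equation}
Call $f$ \emph{covered} if $\sum_k u_f^k\lfloor x_f^k\rfloor\ge1$. \emph{Row} $(v,k)$ is the constraint that $\sum_{f\ni v}\pi_f^kx_f^k$ be at most its initial value. Its \emph{deficiency} is $\sum_{f\ni v}(\lceil x_f^k\rceil-x_f^k)$. All rows start active. While some variable is fractional, apply the first rule that is available.
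\begin{itemize}
\item[(a)] If a covered flow has fractional variables, round them down.
\item[(b)] If an active row has deficiency at most $2$, deactivate it permanently.
\item[(c)] Replace $x$ by an extreme point $x'$ of the polytope defined by~\eqref{eq:credit} for the uncovered flows, the active rows, and $\lfloor x\rfloor\le x'\le\lceil x\rceil$.
\end{itemize}
Finally, for each flow, visit the cores in turn. Give core $k$ as much of the remaining flow as possible, up to the fraction $u_f^kx_f^k$. Whatever a core receives forms a single subflow.

\subsubsection{Per-Core Circuit Scheduling}
Define
\[
(\beta,E_\ell)=
\begin{cases}
(2\sigma,\ b_\ell+(\sigma+1)\delta)&\text{splittable},\\
(\sigma,\ 2b_\ell)&\text{unsplittable},
\end{cases}
\]
and $\Lambda_\ell=\beta b_\ell+E_\ell$. Window $\ell$ has length $W_\ell$ and ends at time $F_\ell$, where
\begin{equation}
W_\ell=2\Lambda_\ell-\delta-\beta b_{\ell-1},\qquad F_\ell=\sum_{i=1}^{\ell}W_i .
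\label{eq:window}
\end{equation}

Let $L$ be the last nonempty batch. Each core runs a simulation on a clock that starts at $0$. The subflows of $\mathcal B_\ell$ are injected at clock time $F_L-F_\ell$, so the last batch comes first. Whenever an injected, unstarted subflow has both ports free, one such subflow starts and runs for its full duration.

The simulation is then reflected. A subflow that ran during $[s,s')$ is given the real interval $[F_L-s',F_L-s)$, whose first $\delta$ time units are spent on reconfiguration.

\begin{algorithm}[t]
\caption{Unit Rounding and Backward Scheduling}
\label{alg}
\begin{algorithmic}[1]
\State Solve LP~\eqref{eq:lp} and set $q\gets12/5$
\State Choose the candidate minimizing $\sum_m w_mF_{\ell(\bar T_m)}$
\State Form the batches $\mathcal B_1,\dots,\mathcal B_L$
\State Round each batch to subflows by rules (a)--(c)
\State Simulate each core, injecting $\mathcal B_L,\dots,\mathcal B_1$ in turn
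\State \Return the reflected schedule
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Performance Guarantees}

\subsubsection{Assignment-Phase Bounds}

\begin{lemma}[Fractional Prefix Bound]
\label{lem:prefix}
For every port $v$, core $k$, and $b>0$,
\[
\sum_{m:\,\bar T_m\le b}\ \sum_{f\in\mathcal F_m,\ f\ni v}c_f^k(\bar T_m)\,\bar y_f^k\le\sigma b .
\]
In particular, $\sum_{i\le\ell}Y_i^k(v)\le\sigma b_\ell$.
\end{lemma}
\begin{IEEEproof}
Since $Z_{m,h_m}\ge\alpha$ and $c_f^k$ is nonincreasing,
\[
c_f^k(\bar T_m)\,\bar y_f^k\le\sigma\sum_{h\le h_m}c_f^k(t_h)\,y_{f,h}^k .
\]
Sum these inequalities and apply~\eqref{eq:cap} at the largest $t_h\le b$. If there is no such point, the sum is empty. The second claim follows because $c_f^k(b_i)\le c_f^k(\bar T_m)$ for $f\in\mathcal F_m\cap\mathcal B_i$.
\end{IEEEproof}

\begin{lemma}[Rounding Bound]
\label{lem:round}
Let $b>\delta$. Suppose that $\bar y$ fractionally assigns each flow of a batch to cores admissible at $b$, with loads $Y^k(v)=\sum_{f\ni v}c_f^k(b)\bar y_f^k\le\sigma b$. Then the assignment phase delivers every flow and runs in polynomial time. The resulting load at $(v,k)$ is at most
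\[
\begin{cases}
2Y^k(v)+b+(\sigma+1)\delta&\text{(splittable)},\\
Y^k(v)+2b&\text{(unsplittable)}.
\end{cases}
\]
In the second case no flow is split.
\end{lemma}
\begin{IEEEproof}
Write $\{x\}=x-\lfloor x\rfloor$. A variable never leaves the interval between its floor and its ceiling, and it is fixed once it is an integer. So covered flows stay covered, and uncovered flows always satisfy~\eqref{eq:credit}. Active rows also remain satisfied. The polytope in rule~(c) therefore contains the current $x$.

We first show that every uncovered flow has
\begin{equation}
\sum_k\{x_f^k\}\ge1 .
\label{eq:mass}
\end{equation}
In the unsplittable case all its floors are zero, and~\eqref{eq:credit} gives equality. In the splittable case,
\[
\sum_k g_f^k\lfloor x_f^k\rfloor\le\mu\sum_k u_f^k\lfloor x_f^k\rfloor<\mu .
\]
Hence $\sum_k g_f^k\{x_f^k\}>\lambda-\mu=1$, and~\eqref{eq:mass} follows from $g_f^k\le1$.

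Suppose that rule~(c) is applied with $n\ge1$ fractional variables, whose fractional parts sum to $s<n$. By~\eqref{eq:mass}, at most $s$ flows are uncovered. Each variable lies in two rows, so the deficiencies sum to $2(n-s)$. Every active row has deficiency above $2$, so fewer than $n-s$ rows are active. Apart from the bounds on the variables, there are thus fewer than $n$ constraints. An extreme point must then make another variable an integer.

Every step therefore fixes a variable or deactivates a row. The polytopes are described by the initial data and by bounded integers, so the running time is polynomial. At the end all variables are integers, and~\eqref{eq:mass} shows that every flow is covered. The last step thus delivers the whole flow. It uses one core when all $u_f^k$ equal $1$.

A subflow on core $k$ has $x_f^k\ge1$, so it lasts at most $\delta+u_f^kx_f^kp_f^k\le\pi_f^kx_f^k$. After a row is deactivated, its variables increase by at most $2$ in total. The final load at $(v,k)$ is therefore at most the initial value of the row plus $2\max_f\pi_f^k$.

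In the unsplittable case, the initial value is $Y^k(v)$ and $\pi_f^k\le b$. In the splittable case $\pi_f^k\le(b+\delta)/2$, and we claim that $\pi_f^k/g_f^k\le c_f^k(b)$. If $g_f^k=1$, this holds because $\pi_f^k\le\delta+p_f^k$. Otherwise $g_f^k=\mu u_f^k$ and $u_f^k=(b-\delta)/(2p_f^k)$, which gives
\[
\frac{\pi_f^k}{g_f^k}
=\frac{b+\delta}{2}\cdot\frac{b}{b+\delta}\cdot\frac{2p_f^k}{b-\delta}
=p_f^k+\frac{\delta p_f^k}{b-\delta}\le c_f^k(b).
\]
The initial value is thus at most $(2+\delta/b)Y^k(v)\le2Y^k(v)+\sigma\delta$. Adding $b+\delta$ gives the stated bound.
\end{IEEEproof}

\subsubsection{Scheduling-Phase Bound}
Finishing each batch inside its own window would call for length $2\Lambda_\ell-\delta$. The next lemma justifies subtracting $\beta b_{\ell-1}$.

\begin{lemma}[Backward Scheduling Bound]
\label{lem:back}
Fix a core, $\beta\ge1$, and numbers $E_\ell\ge0$. Suppose that batch $\ell$ has load at most $X_\ell(v)+E_\ell$ at each port $v$, where $X_\ell(v)\ge0$ and $\sum_{i\le\ell}X_i(v)\le\beta b_\ell$. With the windows~\eqref{eq:window}, the reflected schedule runs batch $\ell$ within $[0,F_\ell]$.
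\end{lemma}
\begin{IEEEproof}
Let $U(v)$ be the total remaining duration of the injected subflows at $v$, including a running one. We show by downward induction on $\ell$ that at clock time $F_L-F_\ell$, before batch $\ell$ is injected,
\begin{equation}
U(v)+\sum_{i\le\ell}X_i(v)\le\beta b_\ell\qquad\forall v\in\mathcal P .
\label{eq:inv}
\end{equation}
For $\ell=L$ this holds because $U=0$. Assume it for some $\ell\ge1$. Just after the injection,
\begin{equation}
U(v)+\sum_{i<\ell}X_i(v)\le\Lambda_\ell\qquad\forall v\in\mathcal P .
\label{eq:after}
\end{equation}
Consider a port $v$ when the next $W_\ell$ time units have passed. If $U(v)=0$ then, the hypothesis gives~\eqref{eq:inv} for $\ell-1$.

Otherwise some subflow between $v$ and a port $v'$ is unfinished, and it was available throughout the window. Port $v$ can have been idle only while this subflow was waiting. At those times $v'$ was serving other subflows. If the subflow waited at all, it contributed at least $\delta$ to $U(v')$ in~\eqref{eq:after}. So $v$ was idle for at most $\Lambda_\ell-\delta$. This bound also holds if the subflow never waited, because $\Lambda_\ell\ge\delta$.

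Hence $U(v)$ decreased by at least $W_\ell-\Lambda_\ell+\delta$. The left side of~\eqref{eq:after} is now at most
\[
2\Lambda_\ell-\delta-W_\ell=\beta b_{\ell-1},
\]
which completes the induction.

For $\ell=0$, inequality~\eqref{eq:inv} says that nothing remains at clock time $F_L$. Batch $\ell$ thus runs within $[F_L-F_\ell,F_L]$, whose reflection is $[0,F_\ell]$. Reflection preserves durations and disjointness.
\end{IEEEproof}

\subsubsection{Choice of Parameters}
Let $b_1=\delta q^\theta$ with $\theta$ uniform in $[0,1)$, and fix $T>\delta$. Then $\ell(T)=1+\lceil\log_q(T/\delta)-\theta\rceil$, and $\log_q(b_{\ell(T)}/T)$ is uniform in $[0,1)$. With $\xi=qT/\delta$, it follows that
\begin{equation}
\frac{\Ex\, b_1}{\delta}=\frac{\Ex\, b_{\ell(T)}}{T}=\frac{q-1}{\ln q},\qquad
\Ex\,\ell(T)=\frac{\ln\xi}{\ln q}.
\label{eq:shift}
\end{equation}
For $A,B>0$ define
\[
\Gamma(A,B)=\Big(\int_0^1\frac{d\alpha}{A/\alpha+B}\Big)^{-1}
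=\frac{B}{1-\frac AB\ln(1+\frac BA)} .
\]
For $B=0$ the integral gives $\Gamma(A,0)=2A$.

\begin{lemma}[Averaging Bound]
\label{lem:avg}
Let $\Phi_\ell(T)$ be a quantity that is nondecreasing in the parameters $\sigma$ and $b_1$. Suppose that $\Ex_\theta\,\Phi_{\ell(T)}(T)\le(A\sigma+B)T$ for all $\sigma\ge1$ and $T>\delta$. Then some candidate satisfies
\[
\sum_m w_m\Phi_{\ell(\bar T_m)}(\bar T_m)\le(1+\epsilon)\,\Gamma(A,B)\,\OPT .
\]
\end{lemma}
\begin{IEEEproof}
Draw $\alpha$ independently of $\theta$, with density $\Gamma(A,B)/(A/\alpha+B)$. The value $\bar T_m$ depends only on $\alpha$, so
\[
\Ex\,\Phi_{\ell(\bar T_m)}(\bar T_m)\le\Gamma(A,B)\int_0^1\bar T_m\,d\alpha .
\]
The integral equals $\sum_h t_hz_{m,h}$. By Lemma~\ref{lem:lp}, some pair $(\alpha,b_1)$ satisfies the inequality. Raise $\alpha$ and lower $b_1$ to the nearest candidate values. This changes neither $\bar T_m$ nor $\ell(\bar T_m)$, and it does not increase $\Phi$.
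\end{IEEEproof}

\subsubsection{Deterministic Approximation Ratio}

\begin{thm}
\label{thm:main}
Suppose that all release times are zero. Algorithm~\ref{alg} runs in deterministic polynomial time. For any number of cores and any rates, it is a $26$-approximation for the splittable problem and a $21.9$-approximation for the unsplittable problem.
\end{thm}
\begin{IEEEproof}
On core $k$, let $X_\ell(v)$ be $2Y_\ell^k(v)$ in the splittable case and $Y_\ell^k(v)$ in the unsplittable case. Lemmas~\ref{lem:prefix} and~\ref{lem:round} supply the hypotheses of Lemma~\ref{lem:back}. The schedule is therefore feasible, with $T_m\le F_{\ell(\bar T_m)}$, and every phase takes polynomial time. We apply Lemma~\ref{lem:avg} to $\Phi_\ell=F_\ell$.

In the splittable case, $W_\ell=(2\sigma+1)(2b_\ell+\delta)-2\sigma b_{\ell-1}$. Summing gives
\[
F_\ell=(4\sigma+2)b_\ell+(2\sigma+2)\frac{b_\ell-b_1}{q-1}+(2\sigma+1)\ell\delta .
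\]
By~\eqref{eq:shift},
\begin{align*}
\ln q\cdot\Ex F_{\ell(T)}={}&\big((4q-2)\sigma+2q\big)T\\
&+\delta\big[(2\sigma+1)\ln\xi-(2\sigma+2)\big].
\end{align*}
The bracket equals $3(\ln\xi-\frac43)+2(\sigma-1)(\ln\xi-1)$. For every real $a$ we have
\begin{equation}
\ln\xi-a\le\xi e^{-a-1}.
\label{eq:log}
\end{equation}
The bracket is thus at most
\[
\xi\big(3e^{-7/3}+2(\sigma-1)e^{-2}\big)\le\xi\,(0.2707\sigma+0.0203).
\]
Substituting $\delta\xi=qT$ and $q=12/5$ yields
\[
\Ex F_{\ell(T)}\le(9.424\,\sigma+5.539)\,T .
\]
Since $\Gamma(9.424,5.539)<25.96$, the ratio is below $26$.

In the unsplittable case, $W_\ell\le(2\sigma+4)b_\ell-\sigma b_{\ell-1}$. Hence $F_\ell\le(2\sigma+4)b_\ell+(\sigma+4)b_\ell/(q-1)$, and
\[
\frac{\Ex F_{\ell(T)}}{T}\le\frac{(2q-1)\sigma+4q}{\ln q}\le4.341\,\sigma+10.966 .
\]
Since $\Gamma(4.341,10.966)<21.89$, the ratio is below $21.9$.
\end{IEEEproof}

The bound $32K$ also improves if, as in~\cite{source,ok}, the algorithm keeps flows whole while the optimum may split them.

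\begin{cor}
With zero release times, a schedule that splits no flow and costs at most $8.7K$ times the splittable optimum can be found in polynomial time.
\end{cor}
\begin{IEEEproof}
Form batches from the splittable LP, and send every flow on a fastest core. There flow $f$ lasts at most $\sum_k c_f^k(b_\ell)\bar y_f^k$. So Lemma~\ref{lem:back} applies with $X_\ell(v)=\sum_kY_\ell^k(v)$, $\beta=K\sigma$, and $E_\ell=0$. This gives $F_\ell\le K\sigma b_\ell(2q-1)/(q-1)$. Use Lemma~\ref{lem:avg} with $A=4.341K$ and $B=0$.
\end{IEEEproof}

\subsubsection{Release Times and Online Arrivals}
Backward scheduling could start a flow before its release, so we now finish each batch before starting the next. In the online setting the network is known in advance. The demands and weight of $C_m$ are revealed at time $a_m$, and the input does not depend on the algorithm's random choices.

\begin{thm}
\label{thm:online}
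With arbitrary release times, there is a randomized online algorithm whose expected cost is at most $30.1\,\OPT$ for the splittable problem and $24.3\,\OPT$ for the unsplittable problem. Offline, the same ratios are achieved in deterministic polynomial time.
\end{thm}
\begin{IEEEproof}
Let $q=5/2$, and let $b_1$ be the least multiple of $\epsilon\delta$ that exceeds $\delta q^\theta$. Put $b_\ell=b_1q^{\ell-1}$ and
\[
(A,B,\omega_\ell)=
\begin{cases}
(2,\ 1,\ 2b_\ell+\delta)&\text{splittable},\\
(1,\ 2,\ 2b_\ell)&\text{unsplittable}.
\end{cases}
\]
Write $\Gamma=\Gamma(A,B)$ and $\kappa=A/\alpha+B$. Draw $\alpha$ with density $\Gamma/\kappa$, independently of $\theta$. In both cases $\kappa\ge3$ and $2\Lambda_\ell-\delta\le\kappa\omega_\ell$.

At time $b_\ell$, solve the following LP over the released coflows, including those already served:
\begin{align*}
\max\ &\textstyle\sum_m w_mz_m\\
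\text{s.t. }&\textstyle\sum_k y_f^k=z_m\le1&&\forall m,\ f\in\mathcal F_m,\\
&\textstyle\sum_{f\ni v}c_f^k(b_\ell)\,y_f^k\le b_\ell&&\forall v,k.
\end{align*}
Here $y\ge0$ is supported on cores admissible at $b_\ell$. Denote the optimal $z$ by $z^\ell$, with $z_m^\ell=0$ for unreleased coflows. It does not depend on $\alpha$. By~\eqref{eq:valid}, the coflows with $T_m^*\le b_\ell$ give a feasible solution. Thus
\begin{equation}
\sum_m w_m(1-z_m^\ell)\le\sum_{m:\,T_m^*>b_\ell}w_m .
\label{eq:unfinished}
\end{equation}

Batch $\ell$ consists of the coflows with $z_m^\ell\ge\alpha$ that lie in no earlier batch. Once $b_\ell\ge T_0$, all $z_m^\ell$ equal $1$, so polynomially many rounds suffice. Round $\bar y_f^k=y_f^k/z_m^\ell$ by Lemma~\ref{lem:round}. All resulting loads are at most $\Lambda_\ell$.

Start the batch as soon as time $b_\ell$ is reached and the earlier batches have finished, and schedule it greedily forward. A subflow waits only while one of its two ports is busy, so the batch takes at most $2\Lambda_\ell-\delta\le\kappa\omega_\ell$. Since $\kappa\omega_\ell\ge6b_\ell\ge b_{\ell+1}$, induction shows that batch $\ell$ ends by $b_1+\kappa\sum_{i\le\ell}\omega_i$. Therefore
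\[
T_m\le\kappa\Big(\frac{b_1}3+\omega_1+\sum_{\ell\ge1}\omega_{\ell+1}\mathbf 1[\alpha>z_m^\ell]\Big).
\]
The density of $\alpha$ gives $\Ex_\alpha\big[\kappa\mathbf 1[\alpha>z]\big]=\Gamma\,(1-z)$ for $z\in[0,1]$. Together with~\eqref{eq:unfinished}, this yields
\[
\Ex_\alpha\sum_m w_mT_m\le\Gamma\sum_m w_mG(T_m^*),
\]
where $G(T)=b_1/3+\sum_{\ell\le\ell(T)}\omega_\ell$.

Rounding $b_1$ up does not increase $\ell(T)$, so it increases $G(T)$ by a factor of at most $1+\epsilon$. For the unrounded value, \eqref{eq:shift} gives
\[
\ln q\cdot\Ex\, G(T)=
\begin{cases}
5T+\delta(\ln\xi-\frac32)&\text{splittable},\\
5T-\frac32\delta&\text{unsplittable}.
\end{cases}
\]
By~\eqref{eq:log}, $\Ex\,G(T)$ is at most $5.681T$ in the first case. It is at most $5.457T$ in the second. The ratios follow from $\Gamma(2,1)<5.290$ and $\Gamma(1,2)<4.438$.

There are $O(1/\epsilon)$ values of $b_1$. For each, the schedule depends on $\alpha$ only through comparisons with the numbers $z_m^\ell$. Offline, we try all these possibilities and keep the best.
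\end{IEEEproof}

The unsplittable bounds of Theorems~\ref{thm:main} and~\ref{thm:online} also cover the not-all-stop model of~\cite{chen26}, where core $k$ has its own delay $\delta_k>0$. Take $\delta=\min_k\delta_k$ and $p_f^k=\delta_k-\delta+d_f/r^k$, since these two proofs use no relation among the numbers $p_f^k$. The lower bounds remain valid if the optimum may set up a circuit before the release of its flow.

\subsubsection{Cores of Equal Rate}
When all rates are equal, cores can be chosen during scheduling, and no rounding of the assignment is needed.

\begin{thm}
If all cores have the same rate, both problems with arbitrary release times have a deterministic polynomial-time $12.2$-approximation.
\end{thm}
\begin{IEEEproof}
Write $p_f=p_f^k$. A flow that ends by time $t$ has at least $n_f(t)=\lceil p_f/(t-\delta)\rceil$ subflows. In LP~\eqref{eq:lp}, replace $c_f^k(t)$ by $p_f+\delta n_f(t)$. Let cores be admissible only if $n_f(t)\le K$, or $n_f(t)=1$ in the unsplittable problem.

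Lemma~\ref{lem:lp} still holds, with $y_{f,h}^k=z_{m,h}/K$, because a port is busy for at most $Kt$ in total over all cores before time $t$. The new coefficients are nonincreasing in $t$, so Lemma~\ref{lem:prefix} holds too. Put $n_f=n_f(\bar T_m)$ for $f\in\mathcal F_m$. Summing that lemma over the cores gives
\begin{equation}
\sum_{i\le\ell}\ \sum_{f\in\mathcal B_i,\ f\ni v}(p_f+\delta n_f)\le K\sigma b_\ell .
\label{eq:pool}
\end{equation}

Take $q=11/4$, and admit batch $\ell$ at time $S_\ell=2\sigma b_\ell/(q-1)$. Its coflows are released by then, since $S_\ell\ge b_\ell\ge\bar T_m\ge a_m$. Whenever an admitted, unfinished flow $f$ has fewer than $n_f$ circuits and both its ports are free on some core, open a circuit for it there. All circuits of $f$ stay open until its data are delivered. Circuits that carried nothing are deleted afterwards. Thus $f$ has at most one subflow per core, and it occupies each of its ports for at most $p_f+\delta n_f$ in total.

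We claim that at time $S_{\ell+1}$ every $f\in\mathcal B_\ell$ is finished or has $n_f$ circuits. Otherwise, on every core, one of its ports is busy at each moment of $[S_\ell,S_{\ell+1})$. This interval has length $2\sigma b_\ell$, so the two ports do at least $2K\sigma b_\ell$ work. Only the first $\ell$ batches have been admitted, and part of $f$ remains. This contradicts~\eqref{eq:pool}.

With $n_f$ circuits open, $f$ ends within $\delta+p_f/n_f\le\bar T_m$. Hence $T_m\le\Phi_{\ell(\bar T_m)}(\bar T_m)$ for $\Phi_\ell(T)=S_{\ell+1}+T$. By~\eqref{eq:shift},
\[
\Ex\,\Phi_{\ell(T)}(T)=\Big(\frac{2q}{\ln q}\sigma+1\Big)T\le(5.437\,\sigma+1)T .
\]
Choose the best candidate, and apply Lemma~\ref{lem:avg} with $\Gamma(5.437,1)<12.19$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}
The multi-core OCS problem of~\cite{source} has a $26$-approximation, whatever the numbers of cores, ports, and coflows. Constant ratios also hold with release times and online arrivals, and the constants are smaller for unsplittable flows or equal rates. These are worst-case guarantees. We have not evaluated the algorithms on traces, and we do not claim that the constants are tight. Two natural next steps are to remove the factor $2$ on the splittable load in Lemma~\ref{lem:round} and to allow circuit reuse.

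\end{document}
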